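\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{When is a fast sinusoid the best vibration\\ in an $H_\infty$ problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the $H_\infty$-norm from force to velocity of the system
$\ddot y+c\dot y+(S+v(t)K)y=w$ over all periodic waveforms $v$ with zero mean
and unrestricted amplitude. Here $c>0$ is a scalar, $S\le0$ and $K$ are
commuting symmetric matrices, and $K$ is nonsingular. The usual high-frequency
vibrations give the infimum $\sqrt2/c$. The infimum over all waveforms is $1/c$
if and only if $K$ is definite. If $K$ has exactly two distinct eigenvalues,
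fast sinusoids are asymptotically optimal if and only if these eigenvalues are
opposite. We also show that in dimension $n\ge2$ every bounded symmetric
time-dependent stiffness with nonpositive trace gives a norm of at least
$\sqrt{1+2/n}\,/c$. This bound is sharp for $n=2$.
\end{abstract}

Oscillations of a parameter can hold a system near an equilibrium that would
otherwise be unstable. Kapitza's pendulum and the Paul trap for charged particles
both work in this way. Meerkov \cite{M} made a control method of this effect and
showed that, for a nonderogatory matrix, vibrational stabilizability is decided
by the sign of the trace; see also \cite{CDI}.

Safonov and Strygin \cite{SS} used vibrations to attenuate disturbances. They
added to a linear system a fixed matrix multiplied by $\ve^{-1}\sin(t/\ve)$,
solved the Riccati equation of the $H_\infty$ problem by averaging, and reported
a decrease of the attainable level for a damped oscillator. An improvement of the
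$H_\infty$-norm has also been observed in networks \cite{N}. Optimal stiffness
waveforms were found in \cite{LT} for a different purpose, stabilization with
the least mean stiffness.

In this article we keep the vibrated matrix fixed and ask whether another
waveform can do better than the fast sinusoid. For oscillators with vibrating
stiffness the answer depends on the spectrum of that matrix. If it is definite,
the sinusoid loses exactly a factor $\sqrt2$. If it has two opposite eigenvalues,
the sinusoid loses nothing. The precise assumptions are in Theorems 1 and 4.

The number $\sqrt2$ has a familiar origin. In the high-frequency approximation,
the fast motion of a trapped ion has the same kinetic energy as its slow motion
\cite{B}, and Theorem 1 is the $H_\infty$ form of this fact. Theorems 2--4 go
beyond that approximation and appear to be new.

Consider the system
\begin{equation}\label{sys}
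\ddot y+c\dot y+Q(t)y=w,\qquad z=(\ell y,\dot y),\qquad t\ge0,
\end{equation}
where $y,w\in\mathbb R^n$, $c>0$, $\ell\ge0$, and $Q$ is a bounded measurable
function with real symmetric values. If (\ref{sys}) is uniformly exponentially
stable, put
$$
\gamma(Q)=\sup\big\{\|z\|_{L_2}:\ \|w\|_{L_2}\le1,\ y(0)=\dot y(0)=0\big\}.
$$
Otherwise put $\gamma(Q)=\infty$. Throughout, $S$ and $K$ are constant symmetric
matrices and $\det K\ne0$. Periodic functions are piecewise continuous, with
one-sided limits, and $\av f$ is the mean of $f$. The quantity to be found is
$$
\gamma_K=\inf\big\{\gamma(S+vK):\ v\text{ is scalar and periodic},\ \av v=0\big\}.
$$
It does not change when $K$ is multiplied by a nonzero number.

If a feedback force $bu$, with scalar $b$, is added to $w$, the Riccati equation
of \cite{SS} contains $b$ and the level $\gamma$ only through $\gamma^{-2}-b^2$.
Thus the equation for a level $\gamma_0$ without feedback is the equation for the
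level $(\gamma_0^{-2}+b^2)^{-1/2}$ with feedback. We therefore take $b=0$.

We begin with high-frequency vibrations. The following lemma is a version, for
inequalities, of the averaging argument of \cite{SS}.

\begin{lemma}
Let $\mathcal A,\mathcal B,\mathcal C$ be bounded matrix functions and
$A_0,B_0,C_0$ constant matrices such that $\mathcal A-A_0$,
$\mathcal B\mathcal B^T-B_0B_0^T$ and $\mathcal C^T\mathcal C-C_0^TC_0$ have
bounded primitives. Let $A_0$ be Hurwitz and
$\|C_0(sI-A_0)^{-1}B_0\|_\infty<\gamma$. Then for small $\ve>0$ the system
$$
\dot x=[\mathcal A(t/\ve)+O(\ve)]x+\mathcal B(t/\ve)w,\qquad
z=[\mathcal C(t/\ve)+O(\ve)]x,
$$
with remainders uniform in $t$, is uniformly exponentially stable and has norm at
most $\gamma$.
\end{lemma}

{\it Proof.} By the strict bounded real lemma \cite{PAJ}, there is $R_0>0$ with
$$
A_0^TR_0+R_0A_0+\gamma^{-2}R_0B_0B_0^TR_0+C_0^TC_0<0 .
$$
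When $A_0,B_0,C_0$ are replaced by $\mathcal A,\mathcal B,\mathcal C$, the left
side increases by a function with a bounded primitive $\Pi$. Put
$R=R_0-\ve\Pi(t/\ve)$. Completing the square, we get
$\frac d{dt}x^TRx\le\gamma^2|w|^2-|z|^2-\delta|x|^2$ for some $\delta>0$ and all
small $\ve$. Both assertions follow.\qed

\begin{teor}
Let $S\le\ell^2I$. For every nonzero periodic $f$ with $\av f=0$,
$$
\liminf_{\ve\to0}\gamma\big(S+\ve^{-1}f(t/\ve)K\big)\ge\sqrt2/c .
$$
Sinusoids approach this value:
$$
\lim_{a\to\infty}\ \limsup_{\ve\to0}\gamma\big(S+a\ve^{-1}\sin(t/\ve)K\big)=\sqrt2/c .
$$
\end{teor}

{\it Proof.} Let $g'=f$, $\av g=0$ and $\varkappa=\av{g^2}>0$. In the variables $y$
and $\xi=\dot y+g(t/\ve)Ky$ the system is
$$
\dot y=\xi-gKy,\qquad \dot\xi=w-Sy+(gK-cI)(\xi-gKy).
$$
Averaging these equations and the quadratic form $|z|^2$ gives
\begin{equation}\label{avsys}
\ddot y+c\dot y+Gy=w,\qquad |z|^2=|\dot y|^2+\varkappa|Ky|^2+\ell^2|y|^2,
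\end{equation}
where $G=S+\varkappa K^2$. For a fixed bounded input on $[0,T]$, the pair $(y,\xi)$
converges uniformly as $\ve\to0$, and $\int_0^T|z|^2$ converges to its value for
(\ref{avsys}). So the lower limit in the theorem is at least the gain of
(\ref{avsys}) on any finite interval.

Let $e$ be a unit eigenvector of $G$. If its eigenvalue is nonpositive, the input
$w=e$ makes $|Ky|$ grow at least linearly, and these gains are unbounded. If the
eigenvalue is $\omega^2>0$, the input $e\cos\omega t$ has the steady response
$y=e\sin(\omega t)/(c\omega)$. The ratio of output power to input power is
$$
\frac{\omega^2+\varkappa|Ke|^2+\ell^2}{c^2\omega^2}\ge\frac2{c^2},
$$
because $\omega^2=e^TSe+\varkappa|Ke|^2$. This proves the first assertion.

For $f=a\sin t$ we have $\varkappa=a^2/2$. As $a\to\infty$, all eigenvalues
$\omega^2$ of $G$ tend to infinity, and $\varkappa K^2+\ell^2I\le(1+o(1))G$. The
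squared norm of (\ref{avsys}) is then at most $1+o(1)$ times the supremum, over
these eigenvalues and $\nu>0$, of
$$
\frac{\nu^2+\omega^2}{(\omega^2-\nu^2)^2+c^2\nu^2}
\le\frac2{c^2}+\min\Big(\frac1{|\omega^2-\nu^2|},\frac1{2c\nu}\Big).
$$
The last term tends to zero uniformly in $\nu$. It remains to apply Lemma 1.\qed

Next we bound $\gamma(Q)$ from below for arbitrary $Q$. There is no small
parameter now, so we construct a disturbance that adapts to $Q$. The construction
takes place in one of two algebras $\mathcal M$ of complex matrices, each with a
normalized trace $\tau$ and a number $\beta\in(0,1]$:
\begin{itemize}
\item[(I)] all $n\times n$ matrices, $n\ge2$, with $\tau=\frac1n\tr$ and $\beta=2/n$;
\item[(II)] diagonal $2\times2$ matrices, with a fixed $\Delta\in(-1,1)$ and
$$
\tau(X)=\frac{1-\Delta}2X_{11}+\frac{1+\Delta}2X_{22},\qquad
\beta=\frac{1-\Delta^2}{1+\Delta^2}.
$$
\end{itemize}
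In both cases put $\|Y\|^2=\tau(YY^*)$ and $\lambda=\beta/(2+\beta)$.

\begin{lemma}
Let $X,R\in\mathcal M$ be real and symmetric, $X>0$, $\tau(X)=1$, and let
$\psi=\tau(R(I-\lambda X))$. Then
\begin{align}
(1+\beta)\psi^2&\le\tau(RX^{-1}R),\label{A}\\
(1+\beta)\psi^2&\le\tau(RX^{-1}R)+\beta\big[2\tau(R)\tau(RX)-\tau(R^2)\big].\label{B}
\end{align}
\end{lemma}

{\it Proof.} We have $X\le nI$ in case (I) and $X\le2I/(1-|\Delta|)$ in case (II).
Hence $\beta X\le4I$. The function $f(x)=x(1-\lambda x)^2$ satisfies
$$
f(x)-f(1)-f'(1)(x-1)=\lambda^2(x-1)^2(x-4/\beta).
$$
Therefore $\tau(f(X))\le f(1)=4/(2+\beta)^2\le1/(1+\beta)$. By the Cauchy--Schwarz
inequality $\psi^2\le\tau(RX^{-1}R)\,\tau(f(X))$, which gives (\ref{A}).

Write $R=\rho X+U$, where $\rho=\tau(R)$ and $\tau(U)=0$. Put
$$
u=\beta\tau(X^2)\in[\beta,4],\qquad e=\beta|\tau(UX)|,\qquad
d=\tau(UX^{-1}U)-\beta\tau(U^2).
$$
The right side of (\ref{B}) equals $(1+u)\rho^2+d$. Since
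$(2+\beta)\psi=(2+\beta-u)\rho-\beta\tau(UX)$ and $|2+\beta-u|\le2$, the left side
is at most $(|\rho|+e/2)^2$. By the Cauchy--Schwarz inequality it suffices to prove
\begin{equation}\label{ed}
e^2\le\frac{4u}{1+u}\,d .
\end{equation}
Note that $4u/(1+u)\ge\min(2,2u)$.

In case (II), write
$X=\diag\big(\frac{1+p}{1-\Delta},\frac{1-p}{1+\Delta}\big)$ with $|p|<1$, and
$U=\diag\big(\frac s{1-\Delta},\frac{-s}{1+\Delta}\big)$. Then
$$
u=\frac{(p+\Delta)^2+1-\Delta^2}{1+\Delta^2},\qquad
e=\frac{|s(p+\Delta)|}{1+\Delta^2},\qquad
d=\frac{s^2(p^2+\Delta^2)}{(1-p^2)(1+\Delta^2)} .
$$
The case $p=\Delta=0$ is trivial. Otherwise $e^2\le jd/(1+\Delta^2)$, where
$j=(p+\Delta)^2/(p^2+\Delta^2)\le2$. Also
$$
j=\Delta^2j+(1-\Delta^2)j\le(p+\Delta)^2+2(1-\Delta^2)\le2u(1+\Delta^2).
$$
Thus $e^2\le\min(2,2u)\,d$, as required.

In case (I) we may assume that $X=n\diag(p_1,\dots,p_n)$, with $\sum p_i=1$. Put
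$s_i=U_{ii}/n$. Then $\sum s_i=0$, $u=2\sum p_i^2$ and $e=2|\sum s_ip_i|$. Since
$1/p_i+1/p_j\ge4$ for $i\ne j$, the off-diagonal entries of $U$ contribute a
nonnegative amount to $d$. So
$$
d\ge d_0:=\sum s_i^2(1/p_i-2),
$$
and we prove (\ref{ed}) with $d_0$ in place of $d$.

Suppose that $u<1/2$. Then $p=\max p_i<1/2$. Put $g_i=p_i/(1-2p_i)$ and
$g=\sum g_i$. From $e=|\sum s_i(1-2p_i-1/g)|$ we obtain
$$
e^2\le d_0\sum g_i(1-2p_i-1/g)^2=d_0(1-u-1/g).
$$
Moreover $g\le1+u/(1-2p)$ and $1-2p+u\ge1-2p+2p^2\ge1/2$. Hence $1-1/g\le2u$ and
$e^2\le ud_0$, which is enough.

Suppose that $u\ge1/2$. The case $s=0$ is trivial, so by homogeneity let
$\sum|s_i|=1$. Then $|s_i|\le1/2$, and $d_0=\chi^2+b$, where $\chi\ge0$,
$$
\chi^2=\sum\frac{(p_i-|s_i|)^2}{p_i},\qquad b=\sum|s_i|(1-2|s_i|)\in[0,1].
$$
The identity $2\sum s_ip_i=2\sum s_i(p_i-|s_i|)-\sum s_i(1-2|s_i|)$ gives
$e\le\chi+b$, so $e^2\le(1+b)d_0$. If $b\le1/3$, this proves (\ref{ed}), because
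$4u/(1+u)\ge4/3$. If $b>1/3$, we have both $e^2\le2d_0$ and
$$
e^2\le4\sum s_i^2\sum p_i^2=u(1-b)\le2ud_0 .
$$
This again proves (\ref{ed}).\qed

\begin{teor}
Let $Q$ in {\rm(\ref{sys})} be any bounded measurable symmetric matrix function.
\begin{itemize}
\item[\rm(a)] We always have $c\gamma(Q)\ge1$.
\item[\rm(b)] If $n\ge2$ and $\tr Q(t)\le0$ for all $t$, then
$c^2\gamma(Q)^2\ge1+2/n$.
\item[\rm(c)] Suppose that $Q(t)$ has two orthogonal eigenvectors independent of $t$,
whose eigenvalues satisfy $(1-\Delta)q_1(t)+(1+\Delta)q_2(t)\le0$ with a constant
$\Delta\in(-1,1)$. Then $c^2\gamma(Q)^2\ge2/(1+\Delta^2)$.
\end{itemize}
\end{teor}

The proof uses the complex Riccati equation familiar from Gaussian wave packets
\cite{He}. In the scalar case, and without the term containing $\psi$, equations
(\ref{ric}) below are the damped Pinney equation \cite{Ha} for $\Omega^{-1/2}$.

{\it Proof.} We may assume that $\gamma(Q)<\infty$. By causality and exponential
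stability, for every $\gamma>\gamma(Q)$ any solution of (\ref{sys}) satisfies
\begin{equation}\label{gain}
\int_0^T|\dot y|^2\le\gamma^2\int_0^T|w|^2+C,\qquad
\int_0^T|y|^2\le C\Big(1+\int_0^T|w|^2\Big).
\end{equation}
Here and in the rest of this proof, constants $C$ do not depend on $T$.

A solution of $\ddot y+Qy=0$ solves (\ref{sys}) with $w=c\dot y$. If $c\gamma(Q)<1$,
then (\ref{gain}) gives $w\in L_2$, and so $(y,\dot y)\to0$. This cannot hold for
all solutions, since the undamped flow preserves volume. This proves (a).

For (b) use the algebra (I). For (c) restrict the system to the plane of the two
eigenvectors and use (II). In both cases $Q(t)\in\mathcal M$ and $\tau(Q)\le0$, and
we must show that $c^2\gamma(Q)^2\ge1+\beta$.

For real symmetric $R,\Omega\in\mathcal M$ with $\Omega>0$, put $H=\tau(\Omega)$,
$X=\Omega/H$, $\rho=\tau(R)$, and define $\psi$ as in Lemma 2. Solve
\begin{equation}\label{ric}
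\dot R=\Omega^2-R^2-Q-cR+c\psi X,\qquad \dot\Omega=-R\Omega-\Omega R
\end{equation}
with $R(0)=0$ and $\Omega(0)=I$. Let $Z=R+i\Omega$, and let $\dot Y=ZY$, $Y(0)=I$.
Both $YY^*$ and $\Omega^{-1}$ solve $\dot M=ZM+MZ^*$, $M(0)=I$, so they coincide.
From (\ref{ric}) we find
$$
\ddot Y+c\dot Y+QY=W,\qquad W=c(\psi/H+i)\,\Omega Y .
$$
Consequently
\begin{equation}\label{norms}
\begin{gathered}
\|Y\|^2=\tau(\Omega^{-1})\ge\frac1H,\qquad
\|\dot Y\|^2=H+\frac{\tau(RX^{-1}R)}H,\\
h:=c^{-2}\|W\|^2=H+\frac{\psi^2}H .
\end{gathered}
\end{equation}
By (\ref{A}), $\|W\|\le c\|\dot Y\|$. Gronwall's inequality bounds $Y$ and $\dot Y$ on
finite intervals, and then (\ref{norms}) bounds $\Omega$, $\Omega^{-1}$ and $R$. So the
solution exists for all $t\ge0$.

Put $\Phi=(\rho+c\lambda/2)/H$. Taking traces in (\ref{ric}), we get
$$
\dot H=-2H\tau(RX),\qquad
\dot\rho=H^2\tau(X^2)-\tau(R^2)-\tau(Q)-c\lambda\tau(RX).
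$$
In $\dot\Phi$ the terms containing $c$ cancel. Since $\tau(X^2)\ge1$ and
$\tau(Q)\le0$,
$$
H\dot\Phi\ge H^2+2\rho\,\tau(RX)-\tau(R^2).
$$
Inequalities (\ref{A}) and (\ref{B}) now give, respectively,
\begin{equation}\label{two}
(1+\beta)h\le\|\dot Y\|^2+\beta H,\qquad (1+\beta)h\le\|\dot Y\|^2+\beta\dot\Phi .
\end{equation}

Suppose that $c^2\gamma(Q)^2<1+\beta$. Let $N(T)=\int_0^Th$ and
$J(T)=\int_0^TH\le N(T)$. Apply (\ref{gain}) to the real and imaginary parts of the
columns of $Y$, and add the results with the weights of $\tau$. For some $\delta>0$
this gives
\begin{equation}\label{gainY}
\int_0^T\|\dot Y\|^2\le(1+\beta-\delta)N+C,\qquad \int_0^T\|Y\|^2\le C(1+N).
\end{equation}
Integration of (\ref{two}) then yields
\begin{equation}\label{NJ}
\delta N\le\beta J+C,\qquad \delta J\le\delta N\le\beta\Phi+C .
\end{equation}
Since $\rho^2\le\tau(RX^{-1}R)$, we have $2|\rho|\le\|\dot Y\|^2$, and hence
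$H\Phi\le\|\dot Y\|^2+c$. Multiply the inequality $\delta J\le\beta\Phi+C$ by
$H=\dot J$ and integrate. With (\ref{gainY}) and the first inequality in (\ref{NJ}),
we obtain
$$
J(T)^2\le C\big(1+T+J(T)\big).
$$
So $J$ and $N$ are $O(\sqrt T)$ as $T\to\infty$. But then (\ref{norms}) and
(\ref{gainY}) give
$$
2T\le\int_0^T\big(H+\|Y\|^2\big)=O(\sqrt T),
$$
a contradiction.\qed

We turn to the construction of good waveforms. Call a scalar function $P$ with a
given period {\it elliptic} if the multipliers of $\ddot\phi+P\phi=0$ over that period
are not real. There is then a Floquet solution $\phi$ with
$\operatorname{Im}(\bar\phi\dot\phi)=1$, unique up to a constant phase. Put
$$
\Gamma(P)=\av{|\phi|^2}\av{|\dot\phi|^2}.
$$
The periodic functions $|\phi|^2$ and $|\dot\phi|^2$ are the Courant--Snyder functions
of accelerator theory \cite{CS}. A positive constant, taken with a short period, is
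elliptic and has $\Gamma=1$.

Let $F(t)=\frac53(\cos t+\cos2t)$. A direct computation gives
$$
m:=\av{\dot F^2}=2\av{F\dot F^2}=125/18 .
$$

\begin{lemma}
{\rm(a)} If $P_0$ is periodic and $\av{P_0}>0$, then $\kappa P_0$ is elliptic for small
$\kappa>0$, and $\Gamma(\kappa P_0)\to1$ as $\kappa\to0$.

{\rm(b)} For all small $a\ne0$ and $\zeta$, the $2\pi$-periodic function
$P=a\ddot F+ma^2\zeta$ is elliptic, and
$$
\Gamma(P)=2-a-\zeta+O(a^2+\zeta^2).
$$
\end{lemma}

{\it Proof.} Fix the period. For small $P\in L_\infty$ we seek a number $\mu$ and a
periodic $\sigma\in W^{2,\infty}$ with $\av\sigma=0$ such that
$$
\ddot\sigma+\dot\sigma^2+P=\mu e^{-4\sigma}.
$$
The linearization at zero, $(\sigma,\mu)\mapsto\ddot\sigma-\mu$, is invertible. So there
is a unique small solution, and it depends smoothly on $P$. If $\mu>0$, then
$$
\phi=\mu^{-1/4}\exp\Big(\sigma+i\sqrt\mu\int_0^te^{-2\sigma}\Big)
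$$
is a normalized Floquet solution, and its multiplier has a small positive argument.
Hence $P$ is elliptic, and
\begin{equation}\label{Gam}
\Gamma(P)=\av{e^{2\sigma}}\Big(\av{e^{-2\sigma}}+\frac{\av{e^{2\sigma}\dot\sigma^2}}\mu\Big),
\qquad \mu=\frac{\av P+\av{\dot\sigma^2}}{\av{e^{-4\sigma}}} .
\end{equation}
In (a), $\sigma=O(\kappa)$ and $\mu=\kappa\av{P_0}+O(\kappa^2)$, so $\Gamma=1+O(\kappa)$.

In (b), $\sigma=-aF+O(a^2)$. Hence $E:=\av{\dot\sigma^2}=ma^2(1+O(a))$, and the means of
$e^{\pm2\sigma}$ and $e^{-4\sigma}$ are $1+O(a^2)$. Further,
$$
\av{e^{2\sigma}\dot\sigma^2}=E-2a^3\av{F\dot F^2}+O(a^4)=E\big(1-a+O(a^2)\big)
$$
and $\mu=E(1+\zeta+O(a^2+\zeta^2))>0$. Substitution in (\ref{Gam}) completes the
proof.\qed

The next lemma shows that the mean of a waveform can be corrected with almost no
change in $\Gamma$. The correction is a rare burst. It compresses the displacement of
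all solutions, applies a strong pulse, and undoes the compression. Its cost is only
logarithmic in its integral. Let $k_1,\dots,k_r$ be the distinct eigenvalues of $K$.

\begin{lemma}
Let all $k_jP$ be elliptic, and let $A\in\mathbb R$ and $\eta>0$. There is a periodic
$\tilde P$ with integral $A$ over its period such that all $k_j\tilde P$ are elliptic and
$|\Gamma(k_j\tilde P)-\Gamma(k_jP)|<\eta$.
\end{lemma}

{\it Proof.} Call a piecewise continuous function $p$ on a finite interval a
{\it pulse}. To it we assign the element $(M_1,\dots,M_r;\int p)$ of the connected group
$\mathcal G=SL_2(\mathbb R)^r\times\mathbb R$, where $M_j$ is the transition matrix of
$\ddot\phi+k_jp\phi=0$ over the interval. These elements form a semigroup $\Sigma$. We
first show that $\Sigma=\mathcal G$, by a standard argument of geometric control theory
\cite{JS}.

The elements of $\Sigma$ are the points reachable by a right-invariant system with drift
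$e=(E_+,\dots,E_+;0)$ and control field $f=(k_1E_-,\dots,k_rE_-;1)$, where
$$
E_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
E_-=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.
$$
Taking the bracket with $[e,f]$ multiplies the $j$-th component of $e$ by $-2k_j$ and that
of $f$ by $2k_j$, and makes the last component zero. The $k_j$ are distinct and nonzero.
By the Vandermonde determinant, iterated brackets therefore span $E_+$ and $E_-$ in each
factor separately. Together with $f$, these generate the whole Lie algebra. By Krener's
theorem \cite{Kr}, under this rank condition the initial point lies in the closure of the
interior of its reachable set. Since $\Sigma$ is a semigroup, its interior
$\Sigma^\circ$ is dense in $\Sigma$, and $\Sigma\Sigma^\circ\subset\Sigma^\circ$.

For small $\delta$, Lemma 3(b) shows that the pulses $\delta\ddot F\pm\delta^3$ on
$[0,2\pi]$ give matrices $M_j$ with nonreal eigenvalues. So $\Sigma^\circ$ contains a point
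$(g;\iota)$ with the same property, where $\iota$ is a rational number of either
prescribed sign. The powers of $g$ lie in a compact group. Hence, for some $q\ge1$,
$g^{-q}$ is so close to $g$ that $(g^{-q};\iota)\in\Sigma^\circ$. Multiplying by
$(g;\iota)^q$, we get $(I;(q+1)\iota)\in\Sigma^\circ$. A product of such elements of both
signs equals $(I;0)$. Thus $\Sigma$ contains a neighbourhood of the identity, and
$\Sigma=\mathcal G$.

Put $D_\nu=\diag(\nu^{-1/2},\nu^{1/2})$. Choose pulses $p^+$, $p^-$, $p^0$ that give
$$
(D_2,\dots,D_2;0),\qquad (D_2^{-1},\dots,D_2^{-1};0),\qquad (I,\dots,I;\pm1),
$$
where either sign may be used. For $\nu\ge1$ let $p_\nu(t)=\nu^2p(\nu t)$. This rescaling
divides the duration by $\nu$ and multiplies the integral by $\nu$. A solution $\phi$
becomes $\nu^{-1/2}\phi(\nu t)$. So the state $(\phi,\dot\phi)$ is multiplied by $D_\nu$,
diagonal transition matrices and $\int|\dot\phi|^2$ are unchanged, and $\int|\phi|^2$ is
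divided by $\nu^2$.

Given $\Lambda\ge2$, let $2^L\le\Lambda<2^{L+1}$ with $L$ an integer, and form the burst
$$
p^+_1,\ p^+_2,\ p^+_4,\dots,p^+_{2^{L-1}},\quad p^0_\Lambda,\quad
p^-_{2^L},\dots,p^-_4,\ p^-_2 .
$$
Its integral is $\pm\Lambda$, all its transition matrices equal $I$, and its duration is
bounded independently of $\Lambda$. A solution that enters the burst in the state $\xi$
enters each piece $p_\nu$ in a state $D_\nu\xi'$ with $|\xi'|\le\sqrt2|\xi|$. Therefore,
over the burst,
\begin{equation}\label{log}
\int\big(|\phi|^2+|\dot\phi|^2\big)\le C|\xi|^2\log\Lambda .
\end{equation}

Let one period of $\tilde P$ consist of $N$ periods of $P$, followed by a pulse with
identity transition matrices that brings the total integral to $A$. If $\av P=0$, this
pulse can be chosen independently of $N$. Otherwise, for large $N$, we use the burst,
with $\Lambda=O(N)$. The multipliers of $k_j\tilde P$ are the $N$-th powers of those of
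$k_jP$, so they are nonreal for all large primes $N$. The normalized Floquet solution is
unchanged on the first $N$ periods. By (\ref{log}),
$$
\Gamma(k_j\tilde P)=\Gamma(k_jP)+O(N^{-1}\log N),
$$
and the lemma follows.\qed

\begin{teor}
Let $P$ be a periodic function, with any mean, such that all $k_jP$ are elliptic. Then,
for all $S$ and $\ell$,
$$
c^2\gamma_K^2\le\max_j\Gamma(k_jP).
$$
\end{teor}

{\it Proof.} By Lemma 4 we may assume that $\av P=0$. Take $v=\ve^{-2}P(t/\ve)$, and
diagonalize $K$ by an orthogonal change of variables. For a coordinate $y_\alpha$ with
eigenvalue $k$, let $\phi$ be the normalized Floquet solution for $kP$. Introduce
$x_\alpha\in\mathbb C=\mathbb R^2$ by
$$
y_\alpha=\ve\operatorname{Re}\big(\bar x_\alpha\phi(t/\ve)\big),\qquad
\dot y_\alpha=\operatorname{Re}\big(\bar x_\alpha\phi'(t/\ve)\big).
$$
For fixed $\ve$ this change of variables and its inverse are bounded. Variation of
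constants gives
$$
\dot x_\alpha=i\phi\big(w_\alpha-c\dot y_\alpha-(Sy)_\alpha\big)
=-\frac{ic}2\big(\phi\bar\phi'x_\alpha+\phi\phi'\bar x_\alpha\big)+i\phi w_\alpha+O(\ve)x .
$$
The output $\ell y$ is also $O(\ve)x$.

Over one period, $\phi^2$, $\phi\phi'$ and $\phi'^2$ are multiplied by a number of modulus
one that differs from $1$. So they have bounded primitives. The functions $|\phi|^2$,
$|\phi'|^2$ and $\phi\bar\phi'=\frac12(|\phi|^2)'-i$ are periodic. Thus Lemma 1 applies
with block diagonal matrices, whose $2\times2$ blocks are
$$
A_0=-\tfrac c2I,\qquad B_0B_0^T=\tfrac12\av{|\phi|^2}I,\qquad
C_0^TC_0=\tfrac12\av{|\phi'|^2}I .
$$
The norm of such a block is $\sqrt{\Gamma(kP)}/c$.\qed

We can now compare $\gamma_K$ with the value $\sqrt2/c$ of Theorem 1. For two eigenvalues
$k_1,k_2$ of $K$, put
$$
\Delta=\frac{|k_1+k_2|}{|k_1|+|k_2|}.
$$

\begin{teor}
Let $S$ and $K$ be symmetric, with $\det K\ne0$.
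\begin{itemize}
\item[\rm(a)] If $K$ is definite, then $c\gamma_K=1$.
\item[\rm(b)] If $K$ is indefinite and all its eigenvalues of one sign are larger in
modulus than all those of the other sign, then $c\gamma_K<\sqrt2$.
\end{itemize}
Assume in addition that $S\le0$ and $SK=KS$.
\begin{itemize}
\item[\rm(c)] If $K$ has eigenvalues $k_1>0>k_2$, then
$c^2\gamma_K^2\ge2/(1+\Delta^2)>1$. If $k_1=-k_2$, then $c\gamma_K=\sqrt2$.
\item[\rm(d)] If $K$ has exactly two distinct eigenvalues, then
$$
\frac2{1+\Delta^2}\le c^2\gamma_K^2\le2-\alpha_0\Delta^2,
$$
where $\alpha_0>0$ is an absolute constant. In particular, fast sinusoids approach
$\gamma_K$ if and only if $k_1=-k_2$. Moreover, $c\gamma_K\to1$ as $\Delta\to1$.
\end{itemize}
\end{teor}

{\it Proof.} (a) We may take $K>0$. Apply Theorem 2(a), and Theorem 3 with $P\equiv1$ and
a short period.

(b) Multiply $K$ by a number so that its least positive eigenvalue is $1$ and its least
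eigenvalue is $-\kappa$, where $0<\kappa<1$. For small $\delta>0$ let
$$
P=\delta\ddot F-m\kappa\delta^3 .
$$
Then $kP$ has the form of Lemma 3(b), with $a=k\delta$ and $\zeta=-\kappa\delta/k$. Both
for $k\ge1$ and for $-\kappa\le k<0$ we have $k-\kappa/k\ge1-\kappa$. Hence there are $C$
and $\delta_0>0$ such that, for every eigenvalue $k$,
\begin{equation}\label{imp}
\Gamma(kP)\le2-(1-\kappa)\delta+C\delta^2,\qquad 0<\delta\le\delta_0 .
\end{equation}
Theorem 3 now gives (b).

(c) Choose common eigenvectors of $S$ and $K$ for $k_1$ and $k_2$. On them, $S+vK$ has
eigenvalues $q_j\le vk_j$. The number $\Delta'=(k_1+k_2)/(k_1-k_2)=\pm\Delta$ satisfies
$(1-\Delta')k_1+(1+\Delta')k_2=0$. So Theorem 2(c) gives the lower bound. If $k_1=-k_2$,
Theorem 1 gives the matching upper bound.

(d) The case $\Delta=1$ follows from (a), provided that $\alpha_0\le1$. The case
$\Delta=0$ and the remaining lower bounds follow from (c). Let $0<\Delta<1$, and normalize
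the eigenvalues to $1$ and $-\kappa$, so that $\Delta=(1-\kappa)/(1+\kappa)$. For both
eigenvalues, the numbers $a$ and $\zeta$ in the proof of (b) are at most $\delta$ in
modulus. Thus $C$ and $\delta_0$ in (\ref{imp}) are absolute constants. Put
$\delta_1=\min(1,\delta_0,1/(2C))$ and $\delta=\delta_1(1-\kappa)$. Theorem 3 gives the
upper bound with $\alpha_0=\delta_1/2$.

Finally, let $\eta>0$. Apply Lemma 4 to $P\equiv1$, with the single eigenvalue $1$ and
$A=-1$. We obtain an elliptic $\tilde P$ with negative mean and $\Gamma(\tilde P)<1+\eta$.
By Lemma 3(a), for small $\kappa$ the function $-\kappa\tilde P$ is elliptic and
$\Gamma(-\kappa\tilde P)<1+\eta$. Theorem 3 then gives $c^2\gamma_K^2<1+\eta$.\qed

Theorem 2(b) can be read as a quantitative form of Earnshaw's theorem. The Hessian of a
potential that satisfies Laplace's equation has zero trace. So no time dependence of such
a potential, including rotation of its axes, can bring the norm close to the value $1/c$
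that an ordinary spring has for $\ell=0$. In the plane the infimum over all traceless $Q$
is exactly $\sqrt2/c$, by Theorem 4(c). For $n\ge3$, Theorem 4(d) with $S=0$ and
$K=\diag(n-1,-1,\dots,-1)$ shows that this infimum is below $\sqrt2/c$ and tends to $1/c$
as $n\to\infty$. We have not determined it exactly for $n\ge3$, nor the exact value of
$\gamma_K$ in Theorem 4(d) for $0<\Delta<1$.

\medskip
{\bf Example.} The oscillator of \cite{SS} is (\ref{sys}) with $n=1$, $c=2.8$, $S=0.27$
and $\ell=1$. The vibration matrix printed there acts on the damping, but the averaged
equation has the stiffness $0.27+k^2/2$. This corresponds to a stiffness vibration of
amplitude $k/\ve$, and we follow that reading. The same equation keeps the output weight
$I$, whereas (\ref{avsys}) gives $\diag(1+k^2/2,1)$. It therefore omits the fast part of
the velocity. With that part included, the averaged norm at $k=1.75$ is $0.883$ rather
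than the tabulated $0.556$.

By Theorem 1, the infimum for this oscillator in the high-frequency limit is
$\sqrt2/2.8\approx0.505$. By Theorem 4(a), other zero-mean waveforms in the same
coefficient approach $1/2.8\approx0.357$, and no waveform does better. The table compares
this oscillator with two Paul traps, for which $S=0$. The entries are the infima of
$c\gamma$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
System & Fast sinusoids & All waveforms\\
\hline
Oscillator of \cite{SS}, $K=1$ & $\sqrt2$ & $1$\\
Planar trap, $K=\diag(1,-1)$ & $\sqrt2$ & $\sqrt2$\\
Axisymmetric trap, $K=\diag(2,-1,-1)$ & $\sqrt2$ & in $[\,3/\sqrt5,\ \sqrt2\,)$\\
\hline
\end{tabular}
\end{center}

Thus a change of waveform lowers the infimum by about $29\%$ for the oscillator, by a
positive amount below $5.2\%$ for the axisymmetric trap, and not at all for the planar
trap.

\begin{thebibliography}{99}
\bibitem{M} S. M. Meerkov, Principle of vibrational control: theory and applications,
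{\it IEEE Trans. Automat. Control} {\bf 25} (1980), 755--762.
\bibitem{CDI} H. Crauel, T. Damm, A. Ilchmann, Stabilization of linear systems by
rotation, {\it J. Differential Equations} {\bf 234} (2007), 412--438.
\bibitem{SS} L. A. Safonov, V. V. Strygin, Vibrational control in $H_\infty$ problems,
arXiv:math/0201053 (2002).
\bibitem{N} A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett, F. Pasqualetti,
Vibrational stabilization of complex network systems, arXiv:2308.05823 (2023).
\bibitem{LT} A. Lazarus, E. Tr\'elat, Optimal dynamical stabilization,
arXiv:2508.00006 (2025).
\bibitem{B} D. J. Berkeland, J. D. Miller, J. C. Bergquist, W. M. Itano, D. J. Wineland,
Minimization of ion micromotion in a Paul trap, {\it J. Appl. Phys.} {\bf 83} (1998),
5025--5033.
\bibitem{PAJ} I. R. Petersen, B. D. O. Anderson, E. A. Jonckheere, A first principles
solution to the non-singular $H^\infty$ control problem, {\it Int. J. Robust Nonlinear
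Control} {\bf 1} (1991), 171--185.
\bibitem{He} E. J. Heller, Time-dependent approach to semiclassical dynamics,
{\it J. Chem. Phys.} {\bf 62} (1975), 1544--1555.
\bibitem{Ha} F. Haas, The damped Pinney equation and its applications to dissipative
quantum mechanics, arXiv:0712.4083 (2007).
\bibitem{CS} E. D. Courant, H. S. Snyder, Theory of the alternating-gradient synchrotron,
{\it Ann. Physics} {\bf 3} (1958), 1--48.
\bibitem{JS} V. Jurdjevic, H. J. Sussmann, Control systems on Lie groups,
{\it J. Differential Equations} {\bf 12} (1972), 313--329.
\bibitem{Kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to
nonlinear control problems, {\it SIAM J. Control} {\bf 12} (1974), 43--52.
\end{thebibliography}

\end{document}
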